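\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\argsup}{\mathop{\rm argsup}\limits}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\pb}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Brownian Approximation\\
       of the Poisson Type Limiting Likelihood Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two limiting likelihood ratios are common in change-point estimation: the
exponential of a two-sided Poisson process with drift, and that of a two-sided
Brownian motion with drift. Dachian proved that the former, suitably rescaled,
converges to the latter as its jumps become small, and that the associated
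Bayesian and maximum likelihood variables converge with all their moments. We
give a short proof of this theorem. Ville's inequality confines the
trajectories between two fixed exponential curves. Between these curves both
variables are bounded and depend continuously on the trajectory, so that
Donsker's theorem completes the argument. The proof also yields the
convergence of some exponential moments and covers the case of large jumps.
\end{abstract}

\section{Introduction}

This paper is concerned with two random processes which appear as limits of
likelihood ratios when the location of a discontinuity is estimated. Given
$\rho>0$, let $\Pi_+$ and $\Pi_-$ be independent Poisson processes whose
respective intensities are $1/(e^\rho-1)$ and $1/(1-e^{-\rho})$. The Poisson
type process $Z_\rho$ is given by
\begin{equation}
\label{proc1}
\ln Z_\rho(x)=\begin{cases}
\rho\,\Pi_+(x)-x, &\text{if } x\geq 0,\\
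-\rho\,\Pi_-(-x)-x, &\text{if } x\leq 0.
\end{cases}
\end{equation}
The Brownian type process is built from a standard two-sided Brownian
motion~$W$:
\begin{equation}
\label{proc2}
\ln Z_0(x)=W(x)-|x|/2,\qquad x\in\RR.
\end{equation}
For $\rho\geq0$ we put
$$
\zeta_\rho=\frac{\int_\RR x\,Z_\rho(x)\,dx}{\int_\RR Z_\rho(x)\,dx}\,,\qquad
\xi_\rho=\argsup_{x\in\RR}Z_\rho(x),
$$
and $B_\rho=\eb\zeta_\rho^2$, $M_\rho=\eb\xi_\rho^2$, $E_\rho=B_\rho/M_\rho$.
Apart from a scale factor, $\zeta_\rho$ and $\xi_\rho$ are the limits in law
of the normalized errors of the Bayesian and maximum likelihood estimators,
while $E_\rho$ measures the efficiency of the latter. Two examples, both
treated by Ibragimov and Khasminskii~\cite[Chapters~5 and~7]{IKh}, explain the
interest of these objects.

\bigskip\noindent
\textbf{Model 1.} One observes $n$ independent variables with density
$g(x-\theta)$, where $g$ is smooth away from $0$ and has distinct positive
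one-sided limits $g_-$ and $g_+$ at $0$. On the scale $\theta+u/n$, the
likelihood ratio tends to $Z_\rho\bigl((g_--g_+)u\bigr)$ with
$\rho=|\ln(g_-/g_+)|$.

\bigskip\noindent
\textbf{Model 2.} One observes a signal $S(t-\theta)$, smooth except for a
jump of size~$h$, in a Gaussian white noise of level $\varepsilon$. On the
scale $\theta+\varepsilon^2u$, the likelihood ratio tends to $Z_0(h^2u)$.

\bigskip
In the Brownian case the constants are known. Terent'yev~\cite{Ter} found
$M_0=26$, and Rubin and Song~\cite{RS} found $B_0=16\,\zeta(3)$, with $\zeta$
the Riemann zeta function. The link between the two cases is due to
Dachian~\cite{D}, who showed that $Z_\rho(\cdot/\rho)$ converges weakly to
$Z_0$ as $\rho\to0$, and that $\rho\,\zeta_\rho$ and $\rho\,\xi_\rho$ converge
to $\zeta_0$ and $\xi_0$ together with their moments. His proof goes through
seven lemmas. The variable $\zeta_\rho$ is handled by the general theorem on
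Bayesian estimators~\cite[Theorem~1.10.2]{IKh}. The process and the variable
$\xi_\rho$ are handled separately, by a convergence criterion of Gihman and
Skorohod and by a tail estimate drawn from the exact laws of the extrema of a
Poisson process with drift~\cite{Pyke}.

Dachian and Negri~\cite{DN} later applied the same scheme to compound Poisson
processes. Gushchin, Kordzakhia and Novikov~\cite{GKN} described all
translation invariant experiments with independent increments, characterized
weak convergence in this class, and proved exponential boundedness of the
Pitman estimators, of which $\zeta_\rho$ is an instance. We have seen only the
abstract of their paper, and we claim no priority for the exponential bounds
obtained below. Exponential moments in the (fractional) Brownian case were
considered by Novikov, Kordzakhia and Ling~\cite{NKL}, and the law of
$\xi_\rho$ was found by Mosyagin and Shvemler~\cite{MS}. Recently, Amiri and
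Dachian~\cite{AD} proposed the weaker topology $M_1$ as a means of shortening
proofs about maximum likelihood estimators in change-point models.

Here we prove Dachian's theorem, in its original topology, from a single
estimate: except on an event of probability at most $3e^{-a}$, the whole
trajectory stays in an explicit deterministic set $\cK_a$. This estimate
serves at once for the process, for both variables and for all moments. We
need neither the theory of~\cite{IKh}, nor bounds on increments, nor any law
of extrema. Apart from elementary facts, we use only Ville's inequality and
Donsker's theorem in its almost sure form. The latter concerns bounded
intervals only and takes the place of the Gihman--Skorohod criterion.

The individual devices are classical. Bounding a line-crossing probability by
an exponential supermartingale goes back to Ville~\cite{V} and is familiar
from ruin theory. The role of $\eb Z_\rho^{1/2}$ comes from~\cite{IKh}, and
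its value, which we recompute, appears in~\cite{D}. The use of Jensen's
inequality for a posterior mean and our arguments about points of maximum are
standard too. Our contribution is the reduction of the whole theorem to the
sets $\cK_a$.

In Section~\ref{MR} we state the theorem, deduce it from three lemmas, and
then treat the case $\rho\to+\infty$. Section~\ref{PL} contains the proofs of
the lemmas.

\section{Main results}
\label{MR}

We write $\|\cdot\|$ for the supremum norm on $\RR$, and
$\cD_0=\cD_0(-\infty,+\infty)$ for the space of c\`adl\`ag functions vanishing
at infinity. It carries the Skorohod distance
$\inf_\tau\{\|f-g\circ\tau\|+\|\tau-\mathrm{id}\|\}$, where $\tau$ runs over
the increasing homeomorphisms of $\RR$. We shall only use that this distance
does not exceed $\|f-g\|$.

We take $\Pi_+$ right-continuous and $\Pi_-$ left-continuous. Then $Z_\rho$ is
c\`adl\`ag and all its jumps are upward, so it is upper semicontinuous. For an
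upper semicontinuous $f\geq0$ in $\cD_0$, not identically zero and with
$\int|y|f(y)\,dy<\infty$, put
$$
\Phi(f)=\frac{\int_\RR y\,f(y)\,dy}{\int_\RR f(y)\,dy}\,,\qquad
\Psi(f)=\min\bigl\{y: f(y)=\|f\|\bigr\}.
$$
(Any other measurable choice of a point of maximum would do equally well.)
With $X_\rho(y)=Z_\rho(y/\rho)$ we have $\Phi(X_\rho)=\rho\,\zeta_\rho$ and
$\Psi(X_\rho)=\rho\,\xi_\rho$. The following statement
contains~\cite[Theorem~1]{D}.

\begin{theorem}
\label{T1}
As $\rho\to0$, the triple $(X_\rho,\rho\,\zeta_\rho,\rho\,\xi_\rho)$ converges
weakly in $\cD_0\times\RR^2$ to $(Z_0,\zeta_0,\xi_0)$. If $w$ is continuous
and $|w(x)|\leq C e^{c|x|}$ for some $C>0$ and $c<1/30$, then
$$
\eb\,w(\rho\,\zeta_\rho)\to\eb\,w(\zeta_0)\quad\text{and}\quad
\eb\,w(\rho\,\xi_\rho)\to\eb\,w(\xi_0).
$$
Thus the moments of every order $k>0$ converge, and the known values of $B_0$
and $M_0$ give $\rho^2B_\rho\to16\,\zeta(3)$, $\rho^2M_\rho\to26$ and
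$E_\rho\to8\,\zeta(3)/13$.
\end{theorem}

For $a>0$, let $\cK_a$ be the set of upper semicontinuous c\`adl\`ag functions
$f\geq0$ such that $f(0)=1$,
\begin{equation}
\label{K}
f(y)\leq e^{2a-|y|/5}\ \text{ for } y\in\RR,\qquad
f(y)\geq e^{-a-y}\ \text{ for } y\geq0.
\end{equation}
The first lemma is the estimate announced in the introduction.

\begin{lemma}
\label{L1}
Let $\rho>0$, $r=\min(\rho,1)$ and $Y(y)=Z_\rho(y/r)$. For all $a>0$,
$$
\pb\{Y\notin\cK_a\}\leq3e^{-a}.
$$
\end{lemma}

Note that $Y=X_\rho$ for $\rho\leq1$, and that $\Phi(Y)$ and $\Psi(Y)$ are
therefore almost surely well defined. The second lemma is deterministic.

\begin{lemma}
\label{L2}
\textup{(i)} If $f\in\cK_a$, then $|\Phi(f)|$ and $|\Psi(f)|$ are at most
$30(a+1)$.

\textup{(ii)} If $f_n\in\cK_a$ converge locally uniformly to a function $f$
having a unique point of maximum, then $\|f_n-f\|\to0$,
$\Phi(f_n)\to\Phi(f)$ and $\Psi(f_n)\to\Psi(f)$.
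\end{lemma}

The third one collects two classical facts about Brownian motion.

\begin{lemma}
\label{L3}
Given $\rho_n\to0$, one can define $Z_0$ and copies $X_n$ of the processes
$X_{\rho_n}$ on one probability space so that, almost surely, $X_n\to Z_0$
locally uniformly. Moreover, $Z_0$ almost surely has a unique point of
maximum.
\end{lemma}

To deduce Theorem~\ref{T1}, fix a sequence $\rho_n\to0$ in $]0,1]$, take the
processes of Lemma~\ref{L3}, and set
$$
\Delta_n=\|X_n-Z_0\|+|\Phi(X_n)-\Phi(Z_0)|+|\Psi(X_n)-\Psi(Z_0)|.
$$
Fix $a>0$. For almost every outcome, Lemma~\ref{L2}(ii) applies along those
indices $n$ for which $X_n\in\cK_a$, if there are infinitely many of them.
Hence $\Delta_n\1_{\{X_n\in\cK_a\}}\to0$ almost surely, and Lemma~\ref{L1}
gives
$$
\limsup_{n\to\infty}\pb\{\Delta_n>\varepsilon\}\leq3e^{-a}
\qquad\text{for all }\varepsilon>0.
$$
Since $a$ is arbitrary, $\Delta_n\to0$ in probability, which proves the weak
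convergence of the triple. Next, by Lemmas~\ref{L1} and~\ref{L2}(i),
$$
\pb\bigl\{\max(|\rho\,\zeta_\rho|,|\rho\,\xi_\rho|)>30(a+1)\bigr\}\leq3e^{-a}
\qquad\text{for all } a>0,\ 0<\rho\leq1.
$$
So $\eb\,e^{c'|\rho\zeta_\rho|}$ and $\eb\,e^{c'|\rho\xi_\rho|}$ are bounded in
$\rho\in\left]0,1\right]$ whenever $c'<1/30$. Taking $c'>\max(c,0)$, we see
that $w(\rho\,\zeta_\rho)$ and $w(\rho\,\xi_\rho)$ are uniformly integrable,
and their expectations converge. Theorem~\ref{T1} is proved.

\bigskip

The same argument applies as $\rho\to+\infty$, a case for which the result is
stated without proof in~\cite{D}. Let $-\eta$ be a standard exponential
variable and $Z_\infty(x)=e^{-x}\1_{\{x\geq\eta\}}$. This function has $\eta$
as its only point of maximum, and $\Phi(Z_\infty)=\eta+1$.

\begin{theorem}
\label{T2}
As $\rho\to+\infty$, the triple $(Z_\rho,\zeta_\rho,\xi_\rho)$ converges
weakly in $\cD_0\times\RR^2$ to $(Z_\infty,\eta+1,\eta)$. For $w$ as in
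Theorem~\ref{T1}, we have $\eb\,w(\zeta_\rho)\to\eb\,w(\eta+1)$ and
$\eb\,w(\xi_\rho)\to\eb\,w(\eta)$. Thus $B_\rho\to1$, $M_\rho\to2$ and
$E_\rho\to1/2$.
\end{theorem}

Indeed, for $\rho\geq1$ Lemma~\ref{L1} concerns $Z_\rho$ itself, so only
Lemma~\ref{L3} needs a substitute. Put $\delta=1/(e^\rho-1)$, so that
$1/(1-e^{-\rho})=1+\delta$. Using independent Poisson processes $N,N',N''$ of
unit intensity, realize
$$
\Pi_+(x)=N'(\delta x),\qquad \Pi_-(x)=N(x)+N''(\delta x),
$$
and let $-\eta$ be the first jump time of $N$. Fix $A>0$. Almost surely,
$N'(\delta A)=N''(\delta A)=0$ for all large $\rho$. For such $\rho$ and
$|x|\leq A$, we have $Z_\rho(x)=e^{-x}$ if $x\geq\eta$, and
$Z_\rho(x)\leq e^{A-\rho}$ if $x<\eta$. Hence $Z_\rho\to Z_\infty$ locally
uniformly almost surely, and the rest of the proof is unchanged.

\section{Proofs of the lemmas}
\label{PL}

We rely on the following two textbook results.

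\medskip\noindent
\textbf{Ville's inequality}~\cite{V}. If $(U(t))_{t\geq0}$ is a nonnegative
right-continuous supermartingale with $U(0)=1$, then
$\pb\{\sup_tU(t)>e^a\}\leq e^{-a}$ for all $a>0$.

\medskip\noindent
\textbf{Donsker's theorem for the Poisson process}~\cite[Theorem~14.6 and
Section~16]{B}. If $N_\lambda$ is a Poisson process of intensity
$\lambda\to\infty$, then $(N_\lambda(t)-\lambda t)/\sqrt\lambda$ converges
weakly in $\cD[0,\infty[$ to a standard Brownian motion. As the limit is
continuous, Skorohod's representation~\cite[Theorem~6.7]{B} allows one to
realize this convergence, along any given sequence of intensities, as an
almost sure locally uniform convergence.

\medskip\noindent
Replacing $\Pi_-$ by its right-continuous version affects neither the suprema
nor the locally uniform limits considered below, so both results apply to it.

\bigskip

We begin with Lemma~\ref{L1}. For $x\geq0$ and $s\in\RR$, the generating
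function of the Poisson law gives
\begin{align*}
\eb Z_\rho^s(x)&=\exp\Bigl\{x\Bigl(\frac{e^{s\rho}-1}{e^\rho-1}-s\Bigr)\Bigr\},
&
\eb Z_\rho^s(-x)&=\exp\Bigl\{x\Bigl(s-\frac{1-e^{-s\rho}}{1-e^{-\rho}}\Bigr)
\Bigr\}.
\end{align*}
Taking $s=1/2$ and $s=-1$, we get
$$
\eb Z_\rho^{1/2}(\pm x)=\exp\Bigl\{-\frac x2\tanh\frac\rho4\Bigr\},\qquad
\eb Z_\rho^{-1}(x)=\exp\bigl\{x(1-e^{-\rho})\bigr\}.
$$
Now $1-e^{-\rho}\leq r$, and $\tanh(\rho/4)\geq r\tanh(1/4)\geq r/5$ because
$\tanh$ is increasing and concave on $\RR_+$. Therefore each of the three
processes
$$
e^{t/10}\,Y^{1/2}(t),\qquad e^{t/10}\,Y^{1/2}(-t),\qquad e^{-t}/Y(t),
\qquad t\geq0,
$$
has mean at most $1$. Each of them is also the exponential of a process
starting from $0$ with stationary independent increments, and hence is a
supermartingale. By Ville's inequality, with probability at least $1-3e^{-a}$
none of the three ever exceeds $e^a$. This is exactly~\eqref{K} for $f=Y$, and
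Lemma~\ref{L1} follows.

\bigskip

Next we prove Lemma~\ref{L2}. Let $f\in\cK_a$. Since
$$
1=f(0)\leq f(\Psi(f))\leq e^{2a-|\Psi(f)|/5},
$$
we have $|\Psi(f)|\leq10a$. The lower bound in~\eqref{K} gives
$\int f\geq e^{-a}$. Hence, by Jensen's inequality for the probability density
$f/\!\int f$,
$$
e^{|\Phi(f)|/10}\leq\frac{\int_\RR e^{|y|/10}f(y)\,dy}{\int_\RR f(y)\,dy}
\leq e^{3a}\int_\RR e^{-|y|/10}\,dy=20\,e^{3a}<e^{3(a+1)}.
$$
This proves~(i).

In~(ii), the limit $f$ lies in $\cK_a$, because all the defining properties
are preserved under locally uniform limits. For every $A>0$ we thus have
$$
\|f_n-f\|\leq\sup_{|y|\leq A}|f_n(y)-f(y)|+e^{2a-A/5},
$$
and so $\|f_n-f\|\to0$. By~\eqref{K} and dominated convergence, the numerator
and the denominator of $\Phi(f_n)$ tend to those of $\Phi(f)$. Finally, the
sequence $\Psi(f_n)$ is bounded by~(i), and
$$
f(\Psi(f_n))\geq\|f_n\|-\|f_n-f\|\to\|f\|.
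$$
As $f$ is upper semicontinuous, every limit point of this sequence is a point
of maximum of $f$, and so equals $\Psi(f)$. This proves~(ii).

\bigskip

We end with Lemma~\ref{L3}. The independent Poisson processes
$\Pi_\pm(t/\rho)$ have intensities
$$
\lambda_+=\frac1{\rho\,(e^\rho-1)}\quad\text{and}\quad
\lambda_-=\frac1{\rho\,(1-e^{-\rho})}\,.
$$
Put $V_\pm(t)=\bigl(\Pi_\pm(t/\rho)-\lambda_\pm t\bigr)/\sqrt{\lambda_\pm}$.
Then~\eqref{proc1} reads
$$
\ln X_\rho(\pm t)=\pm\rho\sqrt{\lambda_\pm}\;V_\pm(t)
\pm\Bigl(\rho\lambda_\pm-\frac1\rho\Bigr)t,\qquad t\geq0.
$$
As $\rho\to0$, we have $\rho\lambda_\pm=1/\rho\mp1/2+O(\rho)$. So
$\lambda_\pm\to\infty$, $\rho\sqrt{\lambda_\pm}\to1$, and the last term equals
$(-1/2+O(\rho))\,t$. By Donsker's theorem, on a product of two probability
spaces we may assume that, along $\rho_n$, the processes $V_\pm$ converge
almost surely and locally uniformly to independent Brownian motions $W_\pm$.
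The first assertion follows, with $W(\pm t)=\pm W_\pm(t)$ in~\eqref{proc2}.

For the second one, put $L=\ln Z_0$. Since $L(y)/|y|\to-1/2$ almost surely as
$|y|\to\infty$, the maximum of $L$ is attained. If it were attained at two
points, then for some rationals $p<q$ the difference
\begin{align*}
\sup_{y\geq q}L(y)-\sup_{y\leq p}L(y)
={}&\sup_{y\geq q}\bigl(L(y)-L(q)\bigr)+\bigl(L(q)-L(p)\bigr)\\
&-\sup_{y\leq p}\bigl(L(y)-L(p)\bigr)
\end{align*}
would vanish. For fixed $p<q$ this has probability zero, because the three
terms on the right are finite and independent, and the middle one has a
density. This completes the proof of Lemma~\ref{L3}.

\end{document}
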